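\documentclass[a4paper,reqno,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rk}{rk}
\newcommand{\R}{\mathbb R}
\newcommand{\calV}{\mathcal V}

\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}

\title[Extended formulations through vertex degrees]{Extended formulations for matroid polytopes through vertex degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The hitting number of a polytope is the least number of vertices needed to meet all of its facets. Aprile proved, using randomized communication protocols and a bijective exchange theorem, that the base polytope of a matroid with $n$ elements and rank $r$ has an extended formulation of size $O(nr)$ times its hitting number. We give a simpler proof, made of two observations of a few lines each. The extension complexity of any polytope is at most its hitting number times the maximum degree of its graph, and in a base polytope every vertex has degree at most $r(n-r)$. The resulting formulation is explicit, and for spanning trees of complete graphs it is Martin's formulation.
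\end{abstract}

\maketitle

\noindent\textbf{Keywords:} extended formulations; matroid polytope; hitting number; radial cone; spanning tree polytope.

\section{Introduction}

Many polytopes in combinatorial optimization have exponentially many facets, and yet have short descriptions once auxiliary variables are allowed. An \emph{extended formulation} of a polytope $P$ is a linear system in variables $(x,y)$ whose solution set projects onto $P$ under $(x,y)\mapsto x$. Its \emph{size} is the number of inequalities, equations being free. The least possible size is the \emph{extension complexity} $\xc(P)$.

The standard example is the spanning tree polytope, for which Wong \cite{Wong} and Martin \cite{Martin} found formulations of cubic size. Polynomial bounds hold more generally for base polytopes of regular matroids \cite{AF,Aprile26}, but not for those of all matroids \cite{Rothvoss}.

Aprile \cite{Aprile} gave a bound that applies to every matroid. It involves the \emph{hitting number} $h(P)$, the least size of a set of vertices that meets every facet of $P$. For the base polytope $B(M)$ of a matroid $M$ he uses a variant $h(M)$, in which only the facets given by rank inequalities must be met. His main result \cite[Theorem~4]{Aprile} is that, if $M$ has $n$ elements and rank $r$, then
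\[
\xc(B(M))=O(h(M)\cdot n\cdot r).
\]
His proof, the only earlier one we know,\footnote{Numbering and comparisons refer to the arXiv version of \cite{Aprile}. We have not had access to the text of the journal version, which, as we recall, also treats polymatroids.} starts from Brualdi's bijective exchange theorem \cite{Brualdi}. It deduces a counting formula for the slack of a rank inequality and builds a randomized protocol that evaluates this formula in expectation. The protocol is then converted into a formulation by a theorem of Faenza, Fiorini, Grappe and Tiwary \cite{FFGT}, which rests on Yannakakis' factorization theorem \cite{Yannakakis}.

In this paper we prove the bound, in the form $\xc(B(M))\le h(M)\,r(n-r)+n$, without any of these steps. At each vertex of a hitting set, we require $x$ to lie in the cone spanned by the edges at that vertex. This costs one inequality per edge and enforces every facet through the vertex. It works for any polytope (Lemma~\ref{lem:degree}). It then remains to count the edges at a vertex of $B(M)$, which takes one application of the ordinary basis exchange axiom (Lemma~\ref{lem:edges}).

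The ingredients are classical, and our contribution is the observation that they suffice. The cones above are known as \emph{radial cones}. Their extended formulations were studied by Ventura and Eisenbrand \cite{VE} and by Walter and Weltge \cite{WW}. In particular, \cite[Proposition~2]{WW} passes from a formulation of a polytope to one of a radial cone, whereas we go from the cones to the polytope. The description of the edges of $B(M)$ is usually credited to Gelfand, Goresky, MacPherson and Serganova \cite{GGMS}; see also Hausmann and Korte \cite{HK}. We prove it by the familiar argument showing that distinct weights give a unique optimal spanning tree.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:proof} contains the proof. In Section~\ref{sec:graphic} we recover Martin's formulation, and in Section~\ref{sec:open} we discuss the scope of the argument.

\section{Preliminaries}\label{sec:prelim}

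Let $M$ be a matroid of rank $r$ on a ground set $E$ of size $n$, with rank function $\rk$; see \cite{Oxley} for terminology. We abbreviate $(B\setminus\{e\})\cup\{f\}$ to $B-e+f$. The \emph{exchange axiom} in the definition of a matroid says that, for bases $B,B'$ and $e\in B\setminus B'$, there is $f\in B'\setminus B$ such that $B-e+f$ is a basis.

The \emph{base polytope} $B(M)$ has as its vertices the incidence vectors $\chi^B$ of the bases. Writing $x(F)=\sum_{e\in F}x_e$, Edmonds' description \cite{Edmonds} reads
\begin{equation}\label{eq:edmonds}
B(M)=\{x\in\R^E: x\ge0,\ x(E)=r,\ x(F)\le\rk(F)\text{ for all flats }F\}.
\end{equation}
Following \cite{Aprile}, a family of bases is \emph{hitting} if, for each flat $F$ whose inequality induces a facet, some member $B$ satisfies $|B\cap F|=\rk(F)$. The least size of a hitting family is $h(M)$. We use \eqref{eq:edmonds} only to count the facets that this definition leaves out.

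\subsection{Edges and cones}

Two vertices of a polytope $P$ are \emph{adjacent} if they are the ends of an edge, that is, if they are the only vertices maximizing some linear function over $P$. We write $N(v)$ for the set of vertices adjacent to $v$, and $\deg(v)=|N(v)|$. The set of non-negative combinations of a set $U$ of vectors is $\cone(U)$.

We need the following textbook fact \cite[Lemma~3.6]{Ziegler}, which underlies the simplex method. A standard proof is included for completeness.

\begin{prop}\label{prop:cone}
If $v$ is a vertex of a polytope $P$, then
\[
P\subseteq v+\cone\{u-v:u\in N(v)\}.
\]
\end{prop}

\begin{proof}
Translate so that $v=0$, and pick $c$ with $c^\top x<0$ on $P\setminus\{0\}$. Let $U$ be a minimal set of non-zero vertices with $P\subseteq\cone(U)$, and let $u\in U$. By minimality $u\notin\cone(U\setminus\{u\})$, so some linear function is positive at $u$ and non-positive on $U\setminus\{u\}$. Adding a suitable positive multiple of $c^\top x$ makes it zero at $u$ and negative on $U\setminus\{u\}$. Its maximizers over $P$ are then the points of $P$ on the ray from $0$ through $u$. Hence $u\in N(0)$.
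\end{proof}

\section{Proof}\label{sec:proof}

The first lemma does not involve matroids.

\begin{lem}\label{lem:degree}
Let $\calV$ be a set of vertices of a polytope $P$ that meets all but $k$ of its facets. Then
\[
\xc(P)\le k+\sum_{v\in\calV}\deg(v).
\]
In particular, $\xc(P)\le h(P)\cdot\max_v\deg(v)$.
\end{lem}

\begin{proof}
Take the equations of the affine hull $\aff(P)$, an inequality for each of the $k$ missed facets, and the constraints
\begin{equation}\label{eq:cones}
x=v+\sum_{u\in N(v)}y^v_u\,(u-v),\qquad y^v\ge0\qquad\text{for all }v\in\calV.
\end{equation}
This system has the stated size, and every $x\in P$ extends to a solution by Proposition~\ref{prop:cone}. Conversely, let $(x,y)$ be a solution, and let $a^\top x\le b$ induce a facet containing some $v\in\calV$. Then $a^\top v=b$, so
\[
a^\top x=b+\sum_{u\in N(v)}y^v_u\,(a^\top u-b)\le b.
\]
Thus $x$ lies in $\aff(P)$ and satisfies an inequality for every facet, so $x\in P$.
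\end{proof}

The second lemma is the known fact about edges mentioned in the introduction.

\begin{lem}\label{lem:edges}
If $\chi^B$ and $\chi^{B'}$ are adjacent vertices of $B(M)$, then $|B\triangle B'|=2$. Hence every vertex of $B(M)$ has degree at most $r(n-r)$.
\end{lem}

\begin{proof}
Choose weights $w\in\R^E$ for which $B$ and $B'$ are the only bases of maximum weight. Let $e$ be a lightest element of $B\triangle B'$; by symmetry, assume $e\in B$. The exchange axiom gives $f\in B'\setminus B$ such that $B-e+f$ is a basis. As $w_f\ge w_e$, this basis also has maximum weight, so it equals $B'$. The degree bound follows, since a basis has $r$ elements to remove and $n-r$ to add.
\end{proof}

Together, the two lemmas give Aprile's theorem.

\begin{thm}\label{thm:main}
Every matroid $M$ with $n$ elements and rank $r$ satisfies
\[
\xc(B(M))\le h(M)\cdot r(n-r)+n.
\]
\end{thm}

\begin{proof}
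Let $\calV$ consist of the incidence vectors of a smallest hitting family. By \eqref{eq:edmonds}, each facet missed by $\calV$ is induced by one of the $n$ inequalities $x_e\ge0$. Apply Lemma~\ref{lem:degree} with $k\le n$, and bound the degrees by Lemma~\ref{lem:edges}.
\end{proof}

For $h(M)\ge1$ the bound is at most $2\,h(M)\cdot n\cdot r$. The additive term, which also arises in the proof in \cite{Aprile}, is needed in the degenerate case $h(M)=0$, for instance for the simplex $B(U_{1,n})$.

The formulation is easy to write down. Any two bases with $|B\triangle B'|=2$ are adjacent, as the weights $\chi^B+\chi^{B'}$ show. Also, each of the constraints \eqref{eq:cones} already forces $x\in\aff(P)$. So, given a non-empty hitting family, $B(M)$ is described by $x\ge0$ and, for each basis $B$ in the family,
\begin{equation}\label{eq:explicit}
x=\chi^B+\sum_{\substack{e\in B,\ f\notin B\\ B-e+f\text{ a basis}}}y^B_{e,f}\,\bigl(\chi^{\{f\}}-\chi^{\{e\}}\bigr),\qquad y^B\ge0.
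\end{equation}
This also explains why Brualdi's theorem can be avoided. It supplies a $0/1$ solution of \eqref{eq:explicit} for each vertex $x$, but an extended formulation only needs a real solution, and convexity provides one.

\section{Graphic and cographic matroids}\label{sec:graphic}

Let $P$ be the spanning tree polytope of the complete graph $K_m$, with $m\ge3$. The general bound in \cite{Aprile} gives $\xc(P)=O(m^4)$, and the protocol is modified there to reach $O(m^3)$. Lemma~\ref{lem:degree} gives the cubic bound directly, because it counts only the edges that are present.

As in \cite{Aprile}, we use the stars $\delta(u)$. By \cite{Edmonds}, each facet of $P$ is induced by some $x_e\ge0$ or by some $x(E(U))\le|U|-1$, where $E(U)$ is the set of edges inside a non-empty set $U$ of nodes. The star $\delta(u)$ is tight for the former if $u$ is not an end of $e$, and for the latter if $u\in U$. So the $m$ stars meet all facets.

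The neighbours of $\delta(u)$ are the trees $\delta(u)-uv+vw$, one for each ordered pair $(v,w)$ of distinct nodes other than $u$. Hence
\[
\xc(P)\le m(m-1)(m-2).
\]
Written coordinate by coordinate, \eqref{eq:cones} becomes
\[
x_{vw}=y^u_{v,w}+y^u_{w,v},\qquad
x_{uv}+\sum_{t\ne u,v}y^u_{v,t}=1,\qquad
y^u_{v,w}\ge0
\]
for all distinct nodes $u,v,w$. This is Martin's formulation \cite{Martin}.

The spanning tree polytope of any connected simple graph on $m$ nodes is obtained by setting some coordinates of $x$ to zero, so it obeys the same bound. So does the base polytope of the corresponding cographic matroid, which is its image under $x\mapsto\mathbf 1-x$.

\section{Open questions}\label{sec:open}

Aprile \cite{Aprile} suggested that a bound like his might hold for other polytopes. Lemma~\ref{lem:degree} gives one whenever the degrees are small. For example, every edge of a polymatroid $P\subseteq\R^n$ is parallel to a coordinate vector or to a difference of two coordinate vectors \cite{Topkis}. No two edges at a vertex are parallel, so $\xc(P)\le\binom{n+1}{2}h(P)$.

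In general, the degree cannot be replaced by a polynomial in the dimension. A pyramid over a polytope $Q$ has hitting number at most two and extension complexity at least $\xc(Q)$ (compare \cite{Pokutta}, which we know only through its citation in \cite{Aprile26}). The hitting number can also be far larger than the extension complexity. As reported in \cite{Aprile26}, Pokutta found maximal regular matroids with exponential hitting number, while regular matroids have formulations of size $O(nr)$.

For the spanning tree polytope of $K_m$, Lemma~\ref{lem:degree} is tight up to a polylogarithmic factor, by the lower bound of Pelleriti and Pokutta \cite{PP}. In that example, however, the degrees of the stars are only linear in the number of elements of the matroid. We do not know whether the factor $r(n-r)$ in Theorem~\ref{thm:main} can be replaced by $O(n^{2-\varepsilon})$ for some $\varepsilon>0$.

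\begin{thebibliography}{99}

\bibitem{Aprile}
M.~Aprile. Extended formulations for matroid polytopes through randomized protocols. \emph{Oper. Res. Lett.}, 50:145--149, 2022. arXiv:2106.12453.

\bibitem{Aprile26}
M.~Aprile. Near-optimal extended formulations for regular matroids. arXiv:2612.23855, 2026.

\bibitem{AF}
M.~Aprile and S.~Fiorini. Regular matroids have polynomial extension complexity. \emph{Math. Oper. Res.}, 47:540--559, 2022.

\bibitem{Brualdi}
R.~A. Brualdi. Comments on bases in dependence structures. \emph{Bull. Austral. Math. Soc.}, 1:161--167, 1969.

\bibitem{Edmonds}
J.~Edmonds. Matroids and the greedy algorithm. \emph{Math. Programming}, 1:127--136, 1971.

\bibitem{FFGT}
Y.~Faenza, S.~Fiorini, R.~Grappe, and H.~R. Tiwary. Extended formulations, nonnegative factorizations, and randomized communication protocols. \emph{Math. Program.}, 153:75--94, 2015.

\bibitem{GGMS}
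I.~M. Gelfand, R.~M. Goresky, R.~D. MacPherson, and V.~V. Serganova. Combinatorial geometries, convex polyhedra, and Schubert cells. \emph{Adv. Math.}, 63:301--316, 1987.

\bibitem{HK}
D.~Hausmann and B.~Korte. Colouring criteria for adjacency on 0--1-polyhedra. \emph{Math. Programming Stud.}, 8:106--127, 1978.

\bibitem{Martin}
R.~K. Martin. Using separation algorithms to generate mixed integer model reformulations. \emph{Oper. Res. Lett.}, 10:119--128, 1991.

\bibitem{Oxley}
J.~G. Oxley. \emph{Matroid Theory}. Oxford University Press, 2006.

\bibitem{PP}
N.~Pelleriti and S.~Pokutta. A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834, 2026.

\bibitem{Pokutta}
S.~Pokutta. Facet hitting in matroid base polytopes and pyramids. Cited in \cite{Aprile26}.

\bibitem{Rothvoss}
T.~Rothvo{\ss}. Some 0/1 polytopes need exponential size extended formulations. \emph{Math. Program.}, 142:255--268, 2013.

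\bibitem{Topkis}
D.~M. Topkis. Adjacency on polymatroids. \emph{Math. Programming}, 30:229--237, 1984.

\bibitem{VE}
P.~Ventura and F.~Eisenbrand. A compact linear program for testing optimality of perfect matchings. \emph{Oper. Res. Lett.}, 31:429--434, 2003.

\bibitem{WW}
M.~Walter and S.~Weltge. Extended formulations for radial cones. arXiv:1805.10325, 2018.

\bibitem{Wong}
R.~T. Wong. Integer programming formulations of the traveling salesman problem. In \emph{Proc. IEEE International Conference on Circuits and Computers}, pages 149--152, 1980.

\bibitem{Yannakakis}
M.~Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. Syst. Sci.}, 43:441--466, 1991.

\bibitem{Ziegler}
G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.

\end{thebibliography}

\end{document}
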